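# Computational Complexity of Estimation with Generalized Empirical Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized empirical localization combines the γ-divergence with a quasi-arithmetic mean generated by a function $u$. It gives a risk for unnormalized discrete models that is cheap to evaluate. We ask for which $u$ the risk can also be minimized, and find exactly three cases. The known convex estimator is the only convex one. A family of self-dual deformed exponentials gives nonconvex risks that can still be minimized globally, in time polynomial in the inverse accuracy. Every other choice is NP-hard at constant accuracy. For the Kaniadakis exponential the transition occurs at an explicit value of κ. The second family contains an efficient estimator that tolerates contamination under which all the convex ones fail.

**Keywords:** Unnormalized model · γ-divergence · Deformed exponential · NP-hardness

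## 1 Introduction

This paper concerns the cost of fitting a discrete model whose normalization constant is intractable. A standard example is the Boltzmann machine on $\{+1,-1\}^d$, with unnormalized weight

$$\exp\Big(\sum_i\theta_ix_i+\sum_{i<j}\theta_{ij}x_ix_j\Big).\tag{1}$$

Its likelihood involves a sum of $2^d$ terms. Contrastive divergence [5] and noise-contrastive estimation [3] avoid this sum by sampling. [14] instead localizes the model to the observed states by a geometric mean and compares two localizations by the γ-divergence [1]. The estimator is asymptotically efficient, and its risk is convex for suitable hyperparameters. [12] replaces the geometric mean by the quasi-arithmetic mean of a function $u$. It finds the same asymptotic variance for every $u$, but does not extend the convexity result. For related risks, [15] gives sufficient conditions for convexity, and [13] obtains efficiency or bounded influence while leaving the minimization aside.

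We ask for which $u$ and which hyperparameters the estimator of [12] can be computed, and we give a complete answer for log-linear models. Convexity turns out to be the wrong dividing line. The three deformations proposed in [12] are all NP-hard, but some deformations with $u(z)u(-z)=1$ are tractable although they are not convex.

Several tools come from global optimization. Our algorithm uses the parametric treatment of a product of convex functions in [7]; see [9] for related approximation schemes. One of our reductions adapts the polytopes of [8,11]. The new points are the classification, lower bounds that hold for every $u$ concerned, and the tractable nonconvex estimators.

## 2 Settings

Let $\mathcal X$ be a finite set and let $\langle\cdot\rangle$ denote summation over $\mathcal X$. A dataset of size $n$ has counts $n_x$ and empirical distribution $\tilde p(x)=n_x/n$. Sums weighted by $\tilde p$ run over the observed states only. We write $V_p$ for the variance under $p$. The model is

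$$q_\theta(x)=\mu(x)\exp(\theta^T\phi(x)),\qquad \bar q_\theta=q_\theta/Z_\theta,\qquad Z_\theta=\langle q_\theta\rangle,$$

where $\mu>0$ and $\theta\in\mathbb R^k$. Its Fisher information is $I(\theta)=V_{\bar q_\theta}[\phi]$.

### 2.1 Generalized Empirical Localization

Let $\xi$ be a $C^3$ function on $(0,\infty)$ with $\xi'>0$ and $\xi(1)=0$. Let $\Omega$ be its range and $u$ its inverse. The localization of [12] vanishes on unobserved states, and on observed states it is

$$\tilde r_{u,\alpha,\theta}=\tilde p\;u\big((1-\alpha)\,\xi(q_\theta/\tilde p)\big).$$

Fix $\gamma>0$ and distinct $\alpha,\alpha'>0$. If $\Omega$ is bounded, which is not the case in any example of [12], we also require $\alpha,\alpha'<2$. We call $(u,\alpha,\alpha',\gamma)$ a *design*. Put

$$a=1-\alpha,\qquad a'=1-\alpha',\qquad w=\frac1{1+\gamma},\qquad w'=1-w,$$

$$f(s)=u(a\xi(e^s)),\qquad g(s)=u(a'\xi(e^s)),\qquad h=f^wg^{w'},\qquad F=\log f.$$

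The common domain of $f$ and $g$ is an open interval $J$ containing $0$.

### 2.2 Risk Function

With $s_\theta=\log(q_\theta/\tilde p)$, the estimator of [12] minimizes

$$\begin{aligned}L(\theta)&=D_\gamma\big(\tilde r_{u,\alpha,\theta}^{\,w},\tilde r_{u,\alpha',\theta}^{\,w}\big)\\&=w\log\langle\tilde pf(s_\theta)\rangle+w'\log\langle\tilde pg(s_\theta)\rangle-\log\langle\tilde ph(s_\theta)\rangle.\end{aligned}\tag{2}$$

Exchanging $(\alpha,w)$ with $(\alpha',w')$ does not change $L$, so we assume $\alpha<\alpha'$.

**Proposition 1 ([14]).** *Let $u=\exp$. Then $L$ is convex for all log-linear models and data if and only if $\alpha+\gamma\alpha'=1+\gamma$.*

In general the parameter has to be confined to a bounded set. For instance, let $u=\exp$ and $\alpha'<1$, and suppose that the observed feature vectors are distinct. If $\phi(x_0)$ is a longest one, both localizations concentrate at $x_0$ along $\theta=t\phi(x_0)$, $t\to\infty$. Then $L\to0$ whatever the counts are.

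### 2.3 Minimization Problem

The design is fixed. An input consists of:

- the counts, and rational $\mu(x)$ and $\phi(x)$, at the observed states;
- a nonempty polytope $\Theta$ given by rational inequalities;
- an integer $R\ge1$ such that $s_\theta(x)\in J\cap[-R,R]$ for all $\theta\in\Theta$ and observed $x$.

The size $N$ of the input is its bit length plus $n+R$. An *$\varepsilon$-minimizer*, $0<\varepsilon<1$, is a point $\hat\theta\in\Theta$ with $L(\hat\theta)\le\inf_\Theta L+\varepsilon$.

For types I and II below, we assume that $\log f(s)$ and $\log g(s)$ can be computed within $2^{-b}$ in time polynomial in $b$, $|s|$ and the length of the rational number $s$. Type III needs no such assumption.

We use two standard facts.

1. Suppose that a convex function on $\Theta$ is bounded by $2^{\mathrm{poly}(N)}$ and can be evaluated in polynomial time to any given number of bits. Then the ellipsoid method minimizes it within $\varepsilon$ in time $\mathrm{poly}(N,\log(1/\varepsilon))$ [2].
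2. For each constant $r>16/17$, it is NP-hard to find a cut of a graph with at least $r$ times as many edges as a maximum cut [4].

## 3 Classification and Proposed Estimator

We divide designs into three types.

- **Type I:** $u(z)=e^{cz}$ for some $c>0$, and $\alpha+\gamma\alpha'=1+\gamma$.
- **Type II:** the design is not of type I, $\Omega=\mathbb R$, and
$$\gamma=1,\qquad\alpha+\alpha'=2,\qquad u(z)u(-z)=1,\qquad f\text{ is convex}.$$
- **Type III:** all other designs.

**Theorem 1.**

1. *For type I, an $\varepsilon$-minimizer can be found in time $\mathrm{poly}(N,\log(1/\varepsilon))$.*
2. *For type II, it can be found in time $\mathrm{poly}(N,1/\varepsilon)$, but not in time $\mathrm{poly}(N,\log(1/\varepsilon))$ unless $\mathrm P=\mathrm{NP}$.*
3. *For type III, there is a constant $\varepsilon_0>0$ such that finding an $\varepsilon_0$-minimizer is NP-hard, even for $\Theta=[-1,1]^k$. If $\Omega=\mathbb R$ and $\alpha<1<\alpha'$, the same holds for minimization over $\mathbb R^k$.*

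Part 1 follows from Proposition 1. The other parts are proved in Sect. 4. We first apply the theorem to three examples.

*Example 1.* The deformations of [12] are the power mean $u(z)=(1+\beta z)^{1/\beta}$ with $\beta\ne0$, the function $u(z)=(1+\eta)e^z-\eta$ with $\eta>0$, and the harmonic mean $u(z)=1/(1-z)$. In each case $\Omega$ is a half-line. Hence they are of type III for all $\alpha,\alpha',\gamma$.

*Example 2.* The Kaniadakis exponential [6],

$$u(z)=\big(\kappa z+\sqrt{1+\kappa^2z^2}\big)^{1/\kappa},\qquad\kappa>0,$$

satisfies $u(z)u(-z)=1$. Take $\gamma=1$, $\alpha=1-a$ and $\alpha'=1+a$ with $0<a<1$. Then $F(s)=\kappa^{-1}\operatorname{arsinh}(ay)$ with $y=\sinh\kappa s$, and

$$\frac{f''}{f}=\frac{a^2(1+y^2)}{1+a^2y^2}+\frac{\kappa a(1-a^2)y}{(1+a^2y^2)^{3/2}}.$$

So $f$ is convex exactly when $\kappa^2(1-a^2)^2\le a^2(1+v)^2(1+a^2v)/v$ for all $v>0$. The right side is smallest where $2a^2v^2+v=1$. The design is therefore of type II if

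$$\kappa\le\frac{a}{1-a^2}\sqrt{\frac{(3+r)^3}{8(1+r)}},\qquad r=\sqrt{1+8a^2},$$

and of type III otherwise. For $a=1/4$ the transition is at $\kappa\approx0.549$.

*Example 3.* Take the same hyperparameters. We construct $u$ so that $F(s)=\operatorname{arsinh}(as)$. By Koenigs' theorem [10, §8], the rescaled iterates $a^{-j}F^{\circ j}$ converge near $0$ to an analytic function $\Xi$ with $\Xi'(0)=1$. Since $|F(s)|\le a|s|$, the limit exists on all of $\mathbb R$ and satisfies $\Xi\circ F=a\Xi$. The limit is odd, and this equation shows that it is analytic with $\Xi'>0$ everywhere. Since $F$ maps onto $\mathbb R$, the range of $\Xi$ is invariant under division by $a$, and so equals $\mathbb R$.

Put $\xi=\Xi\circ\log$. Then $f(s)=as+\sqrt{1+a^2s^2}$ is convex, and the design is of type II. The estimator we propose minimizes its risk, which has the closed form

$$L(\theta)=\frac12\log\Big\{\Big\langle\tilde p\sqrt{1+a^2s_\theta^2}\Big\rangle^2-a^2\langle\tilde ps_\theta\rangle^2\Big\}.\tag{3}$$

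## 4 Computational Property

We first characterize types I and II by one condition. Let

$$\Lambda(A,B,C)=w\log A+w'\log B-\log C.$$

This function is unchanged when its three arguments are multiplied by a common positive factor. For a finitely supported distribution $\pi$ on $J$, put $M=(A,B,C)=\int(f,g,h)\,d\pi$ and

$$\Phi_\pi=\nabla\Lambda(M)\cdot(f,g,h)=\frac{wf}{A}+\frac{w'g}{B}-\frac hC.$$

If the log-ratios $s_\theta(x)$ have distribution $\pi$ under $\tilde p$, then $\Phi_\pi(s)$ is the first-order effect on $L$ of adding a state with log-ratio $s$.

**Proposition 2.** *The function $\Phi_\pi$ is convex on $J$ for every $\pi$ if and only if the design is of type I or II.*

*Proof.* For types I and II we have $h=1$, and $f$ and $g$ are convex. For type II this uses $g(s)=1/f(s)=f(-s)$. Hence every $\Phi_\pi$ is convex.

Conversely, assume that every $\Phi_\pi$ is convex. The point mass at $0$ gives $wf+w'g-h$. This function vanishes at $0$ and is positive elsewhere, by the inequality of arithmetic and geometric means. Being convex, it is unbounded on any half-line contained in $J$. So $f$ and $g$ cannot both be defined and bounded on a half-line.

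Suppose that $\Omega\ne\mathbb R$, and let $z_*$ be an endpoint of $\Omega$ of least absolute value. Then $az_*$ and $a'z_*$ lie in $\Omega$. This is clear for a coefficient in $[0,1)$. For a negative coefficient, either the other endpoint is infinite or the coefficient exceeds $-1$ by assumption. Thus $f$ and $g$ are defined and bounded on the half-line where $\xi(e^s)$ lies between $0$ and $z_*$, a contradiction. Hence $\Omega=J=\mathbb R$. If $aa'\ge0$, then $f,g\le1$ on a half-line, which is again impossible. Hence $a>0>a'$.

As $t\to\infty$ we now have $f(t),g(-t)\to\infty$ and $g(t),f(-t)\to0$. Consequently $h(t)/f(t)\to0$ and $h(-t)/g(-t)\to0$. Fix $K,K'\ge0$. Let $\pi$ put mass $K/f(t)$ at $t$, mass $K'/g(-t)$ at $-t$, and the rest at $0$. Then $M\to(1+K,1+K',1)$, so

$$\frac{wf}{1+K}+\frac{w'g}{1+K'}-h$$

is convex. Letting $K,K'\to\infty$ shows that $h$ is concave. A positive concave function on $\mathbb R$ is constant, so $h=1$. Letting only $K'\to\infty$ then shows that $f$ is convex.

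With $U=\log u$, the identity $h=1$ reads $U(az)+\gamma U(a'z)=0$. Differentiating at $0$ gives $a+\gamma a'=0$, that is, $\alpha+\gamma\alpha'=1+\gamma$. Therefore

$$U(z)=-\gamma U(-z/\gamma).$$

The function $U(z)/z$ extends continuously to $0$ and is invariant under $z\mapsto-z/\gamma$. If $\gamma\ne1$, iterating this map or its inverse shows that $U$ is linear, which gives type I. If $\gamma=1$, then $U$ is odd, which gives type I or II. ∎

### 4.1 Type II

For type II we have $0<a<1$, $F'>0$ and $|F(s)|\le|s|$. Moreover

$$e^{2L(\theta)}=A_\theta B_\theta,\qquad A_\theta=\langle\tilde pe^{F(s_\theta)}\rangle,\qquad B_\theta=\langle\tilde pe^{-F(s_\theta)}\rangle,\tag{4}$$

and both factors are convex in $\theta$.

**Proposition 3.** *For type II, an $\varepsilon$-minimizer is obtained by solving $O(R/\sqrt\varepsilon)$ convex programs over $\Theta$.*

*Proof.* Let $\tau_\theta=\frac12\log(A_\theta/B_\theta)\in[-R,R]$. For each $\tau$, the function

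$$P_\tau(\theta)=\tfrac12\big(e^{-\tau}A_\theta+e^\tau B_\theta\big)=e^{L(\theta)}\cosh(\tau-\tau_\theta)$$

is convex, and $P_\tau\ge e^L\ge1$. Minimize $P_\tau$ within $\varepsilon/4$ for each $\tau$ in a grid of $[-R,R]$ with mesh at most $\sqrt\varepsilon$.

Let $\theta^*$ minimize $L$, and take a grid point $\tau$ within $\sqrt\varepsilon$ of $\tau_{\theta^*}$. Since $\log\cosh y\le y^2/2$, the solution $\theta$ found for this $\tau$ satisfies

$$L(\theta)\le\log\big(P_\tau(\theta^*)+\varepsilon/4\big)\le L(\theta^*)+3\varepsilon/4.$$

Evaluate $L$ within $\varepsilon/8$ at all the solutions and return the best. ∎

**Proposition 4.** *For every design of type II, an algorithm with running time $\mathrm{poly}(N,\log(1/\varepsilon))$ would imply $\mathrm P=\mathrm{NP}$.*

*Proof.* Let $\chi=F''/F'^2=-(1/F')'$. If $\chi$ were nondecreasing, then $1/F'$ would be positive and concave on $\mathbb R$, and hence constant. This would give $F(s)=as$, that is, $U(az)=aU(z)$. Then $U$ would be linear and the design would be of type I. So there are $t_1>t_2$ with

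$$c=\tfrac12\{\chi(t_2)-\chi(t_1)\}>0.$$

We may take $e^{t_1}$ and $e^{t_2}$ rational. Put $\Delta=F(t_1)-F(t_2)>0$.

Consider a 3-SAT formula in $m$ variables. Let $\theta$ have coordinates $y_i,y_{ij}\in[0,1]$, where $1\le i\le m$ and $j<i$. Define $\Theta$ by the constraints $y_{ij}\ge y_i+y_j-1$, and by requiring that the literal values ($y_i$ or $1-y_i$) in each clause sum to at least $1$. The point with all coordinates $1/2$ is feasible. Put

$$X=\sum_i3^{i-1}y_i\le3^m,\qquad Y=\sum_i9^{i-1}y_i+2\sum_{j<i}3^{i+j-2}y_{ij}\le9^m.$$

On $\Theta$ we have

$$y_iy_j-y_{ij}\le\min\{y_iy_j,(1-y_i)(1-y_j)\}\le y_i(1-y_i).$$

The last step averages the two entries with weights $1-y_i$ and $y_i$. Since $2\sum_{j<i}3^{j-1}=3^{i-1}-1$, it follows that

$$Y-X^2\ge\sum_iy_i(1-y_i).$$

A satisfying assignment, with $y_{ij}=y_iy_j$, gives $Y=X^2$. Conversely, if $Y-X^2<2/9$, then no $y_i$ lies in $[1/3,2/3]$, and rounding satisfies every clause.

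Take two states, each observed once, and choose $\mu$ and $\phi$ so that

$$s_\theta(1)=t_1+\frac{\delta X+c\delta^2Y}{F'(t_1)},\qquad s_\theta(2)=t_2+\frac{\delta X}{F'(t_2)}.$$

By (4), $L=\log\cosh(D/2)$ with $D=F(s_\theta(1))-F(s_\theta(2))$. For $3^m\delta\le1$, Taylor's formula gives, uniformly on $\Theta$,

$$D=\Delta+c\delta^2(Y-X^2)+O(27^m\delta^3).$$

Take $\delta=c_027^{-m}$ with a small rational constant $c_0$, and round the coefficients to $O(m)$ bits. Since $F\in C^3$, these bits can be computed in polynomial time by finite differences. We can thus make the total error at most $c\delta^2/20$ and ensure that $D\ge\Delta/2$.

In this range $dL/dD\ge\sigma=\frac12\tanh(\Delta/4)$. If the formula is satisfiable and $\varepsilon\le\sigma c\delta^2/10$, every $\varepsilon$-minimizer has $Y-X^2\le1/5$, and so yields a satisfying assignment. The input has polynomial size, and we may take $\log(1/\varepsilon)=O(m)$. ∎

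### 4.2 Type III

**Proposition 5.** *For every design of type III there is $\varepsilon_0>0$ such that finding an $\varepsilon_0$-minimizer over $[-1,1]^k$ is NP-hard.*

*Proof.* For a graph with $k$ vertices and edge set $E$, let

$$Q(\theta)=\frac1{4|E|}\sum_{\{i,j\}\in E}(\theta_i-\theta_j)^2.$$

Since $Q$ is convex, a point of the cube can be rounded to a cut, one coordinate at a time, without decreasing $Q$. The maximum $Q^*$ on the cube is the largest fraction of edges in a cut, and $Q^*\ge1/2$. As $24/25>16/17$, it is NP-hard to find a point of the cube with $Q\ge Q^*-1/50$.

By Proposition 2 there are $\pi$ and $t$ with $\Phi_\pi''(t)<0$. By continuity, we may assume that the masses of $\pi$ are rational, and that its atoms and $t$ are logarithms of rationals. Put

$$\rho(y)=\tfrac12\{\Phi_\pi(t+y)+\Phi_\pi(t-y)\}.$$

Choose a rational $\delta>0$ so small that $[t-\delta,t+\delta]\subset J$ and, with $c=\delta^2|\Phi_\pi''(t)|/2$,

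$$|\rho(\delta y)-\rho(0)+cy^2|\le c/400\qquad(|y|\le1).\tag{5}$$

We now build the input, using a rational constant $\omega\in(0,1]$ chosen below.

- For each atom of $\pi$, create a state whose log-ratio is constantly that atom and whose weight is its mass.
- For each edge $\{i,j\}$, create a pair with form $\delta(\theta_i-\theta_j)/2$ and weight $1/|E|$. Here a *pair with form $\ell$ and weight $v$* means two states with log-ratios $t\pm\ell(\theta)$, each of weight $\omega v/2$.

Let $\tilde p$ be proportional to the weights. The stated log-ratios are realized by rational $\mu$ and $\phi$, with $n=O(|E|)$ and $R=O(1)$.

By the scale invariance of $\Lambda$, we have $L=\Lambda(M+\omega\bar M(\theta))$, where $\omega\bar M$ is the weighted sum of $(f,g,h)$ over the states in the pairs. On any set where $\bar M$ is bounded independently of the graph,

$$L(\theta)=\Lambda(M)+\omega\Psi(\theta)+O(\omega^2),\qquad\Psi(\theta)=\sum_{\text{pairs}}v\,\rho(\ell(\theta)),\tag{6}$$

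with a remainder that is uniform in the graph. The cube is such a set. Choose $\omega$ so that the remainder is at most $\omega c/400$, and put $\varepsilon_0=\omega c/200$.

An $\varepsilon_0$-minimizer $\hat\theta$ then minimizes $\Psi$ within $c/100$. By (5), $|\Psi-\rho(0)+cQ|\le c/400$ on the cube. Hence $Q(\hat\theta)\ge Q^*-1/50$. ∎

**Proposition 6.** *If in addition $\Omega=\mathbb R$ and $\alpha<1<\alpha'$, then Proposition 5 holds with the cube replaced by $\mathbb R^k$.*

*Proof.* Keep $\pi,t,\rho,\delta,c$. As $|s|\to\infty$ we have $f+g\to\infty$ and $h/(f+g)\to0$. So the even function $\rho$ tends to infinity at both ends. Let $\rho_*$ be its minimum and $\tau$ its largest minimizer. Since $\rho''(0)<0$, we have $\tau>0$. Choose a rational $\tau'>\tau$ with $(\tau/\tau')^2\ge1-1/200$, and then a positive integer $K$ with

$$K\Big(\min_{|y|\ge\tau'}\rho(y)-\rho_*\Big)\ge\rho(0)-\rho_*.$$

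For each edge and each of its ends $i$, add a pair with form $\tau'\theta_i$ and weight $K/|E|$.

Let $\Psi_0=\rho(0)+2K\rho_*$, and let $\theta^\circ$ be the coordinatewise truncation of $\theta$ to $[-1,1]$. If an edge has an end with $|\theta_i|>1$, its three pairs contribute at least $\Psi_0/|E|$ to $\Psi$. For the other edges we use (5). This gives

$$\Psi(\theta)\ge\Psi_0-cQ(\theta^\circ)-c/400\qquad(\theta\in\mathbb R^k).$$

Let $\theta^*$ be $\tau/\tau'$ times the sign vector of a maximum cut. Then

$$\Psi(\theta^*)\le\Psi_0-cQ^*+c/200+c/400.$$

Thus $\Psi(\hat\theta)\le\Psi(\theta^*)+c/100$ implies $Q(\hat\theta^\circ)\ge Q^*-1/50$. To finish by (6) as before, it suffices to bound $\bar M=(\bar A,\bar B,\bar C)$ at all $(\omega c/200)$-minimizers, independently of $\omega$ and the graph.

Since $\bar M(\theta^*)$ is bounded, such a point satisfies $L\le\Lambda(M)+K_1\omega$ for a constant $K_1>0$. Put

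$$S=(1+\bar A/A)^w+(1+\bar B/B)^{w'}-2.$$

Concavity in $\omega$ gives $(1+\omega y)^w\ge1+\omega\{(1+y)^w-1\}$ for $y\ge0$, and likewise for $w'$. Hence

$$\frac{1+\omega S}{1+\omega\bar C/C}\le e^{L-\Lambda(M)}\le1+\omega(e^{K_1}-1),$$

and so $S\le e^{K_1}(1+\bar C/C)$.

On the other hand, $g(s)\to0$ and $f(-s)\to0$ as $s\to\infty$. So for every $\sigma>0$ there is $K_\sigma$ with $h\le K_\sigma+\sigma(f^w+g^{w'})$ on $\mathbb R$. The pairs have total weight $1+2K$, so Jensen's inequality yields

$$\bar C\le K_2\{K_\sigma+\sigma(1+S)\},$$

where $K_2$ does not depend on $\sigma$. For small $\sigma$, the two inequalities together bound $S$. They therefore bound $\bar A$, $\bar B$ and $\bar C$. ∎

This completes the proof of Theorem 1.

Note that type I is the only type whose risk is always convex, or even quasi-convex. For type II and small $\delta$, the expansion in Proposition 4 shows that $L$ is larger at $(X,Y)=(0,0)$ than at $(\pm1,0)$, when $X$ and $Y$ are taken as free parameters. For type III and a graph with one edge, $L$ is larger at $\theta=0$ than at $\pm(1,-1)$.

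Propositions 4 and 5 also carry over to the Boltzmann machine (1) with its parameters restricted to a polytope. Take $d\ge3$ at least the number of observed states, with $d(d-1)/2\ge k$. Represent the $j$th state by $\mathbf 1-2e_j$. Use $k$ couplings as the old parameter and set the others to $0$. The vectors $\mathbf 1-2e_j$, $j\le d$, form a basis of $\mathbb R^d$. So linear equations for the biases can make the exponent of (1) equal to $\log\mu+\theta^T\phi$ on the observed states and to $0$ on the other basis vectors. Rounding $\log\mu$ is harmless, because $L$ is uniformly Lipschitz in the log-ratios, in the maximum norm, on compact subintervals of $J$.

## 5 Statistical Property

We first show that polynomial accuracy is enough for efficiency. The limit law below is the one obtained in [12] from a local expansion. We need it for approximate global minimizers.

**Proposition 7.** *Fix a design of type II, the model and $\Theta$. Let the data be i.i.d. from $p_0=\bar q_{\theta_0}$, where $\theta_0$ is interior to $\Theta$ and $I(\theta_0)$ is nonsingular. If $\hat\theta$ is an $\varepsilon_n$-minimizer and $n\varepsilon_n\to0$, then $\sqrt n(\hat\theta-\theta_0)$ converges in law to $\mathcal N(0,I(\theta_0)^{-1})$.*

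*Proof.* By (4),

$$e^{2L(\theta)}=\sum_{x,y}\tilde p(x)\tilde p(y)\cosh\big(F(s_\theta(x))-F(s_\theta(y))\big)\ge1+V_{\tilde p}[F(s_\theta)].\tag{7}$$

With probability tending to one, $\tilde p\ge p_0/2$. On this event all $s_\theta(x)$, $\theta\in\Theta$, lie in a fixed compact interval, where $F'$ is bounded above and away from zero. Put $\zeta_n=\sqrt n\log(\tilde p/p_0)=O_P(1)$. Then

$$s_\theta=\log Z_{\theta_0}+(\theta-\theta_0)^T\phi-\zeta_n/\sqrt n.$$

Now (7) gives $L(\theta_0)=O_P(1/n)$, and then $V_{\tilde p}[s_{\hat\theta}]=O_P(1/n)$. Hence $\sqrt n(\hat\theta-\theta_0)=O_P(1)$. Expanding (7), uniformly for bounded $v$,

$$2nL(\theta_0+v/\sqrt n)=F'(\log Z_{\theta_0})^2\,V_{p_0}[v^T\phi-\zeta_n]+o_P(1).$$

The quadratic function on the right has a fixed positive definite Hessian. So $\sqrt n(\hat\theta-\theta_0)$ is within $o_P(1)$ of its minimizer, which is $I(\theta_0)^{-1}\sqrt n\langle(\tilde p-p_0)\phi\rangle+o_P(1)$. The central limit theorem finishes the proof. ∎

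In particular, Proposition 3 with $\varepsilon=n^{-2}$ gives an efficient estimator in polynomial time. We next show what the deformation gains over type I.

**Proposition 8.** *Use the risk (3). Let $T\ge1$ bound $\log|\mathcal X|$ and $|\log q_\theta(x)|$ for all $\theta\in\Theta$ and $x\in\mathcal X$. Let $\theta_0\in\Theta$ and $p_0=\bar q_{\theta_0}$. For an arbitrary dataset, put $H^2=\sum_{x\in\mathcal X}(\sqrt{\tilde p(x)}-\sqrt{p_0(x)})^2$. Then every $\varepsilon$-minimizer satisfies*

$$(\hat\theta-\theta_0)^TI(\theta_0)(\hat\theta-\theta_0)\le K(T^4H^2+T^2\varepsilon),$$

*where $K$ depends only on $a$.*

*Proof.* The constant $K$ may change from line to line. We have $p_0\ge e^{-3T}$. For $0\le r\le e^{3T}$,

$$r\log^2r\le KT^2(\sqrt r-1)^2.$$

Indeed, the quotient $r\log^2r/(\sqrt r-1)^2$ is bounded for $r\le4$, and $r\le4(\sqrt r-1)^2$ for $r\ge4$.

Since $\sinh F(s)=as$ and $|\sinh y-\sinh y'|\ge2\sinh(|y-y'|/2)$, we also have

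$$\cosh(F(s)-F(s'))\le1+a^2(s-s')^2/2.$$

The identity in (7) therefore gives

$$e^{2L(\theta_0)}-1\le V_{\tilde p}[s_{\theta_0}]\le\langle\tilde p\log^2(\tilde p/p_0)\rangle\le KT^2H^2.$$

By the inequality in (7), $V_{\tilde p}[F(s_\theta)]\le K(T^2H^2+\varepsilon)$ for both $\theta=\theta_0$ and $\theta=\hat\theta$.

Let $G=\{x:\tilde p(x)\ge p_0(x)/4\}$. On $G$ we have $|s_\theta|\le6T$, and $F'\ge1/(KT)$ on $[-6T,6T]$. So for both values of $\theta$,

$$\sum_{x,y\in G}p_0(x)p_0(y)\big(s_\theta(x)-s_\theta(y)\big)^2\le KT^2(T^2H^2+\varepsilon).$$

The same bound follows for $\psi=(\hat\theta-\theta_0)^T\phi$, which equals $s_{\hat\theta}-s_{\theta_0}$ on $G$. Finally, $|\psi|\le2T$, and the complement of $G$ has $p_0$-mass at most $4H^2$. So the remaining pairs $(x,y)$ contribute at most $KT^2H^2$. The sum over all pairs is $2V_{p_0}[\psi]$, which proves the claim. ∎

**Proposition 9.** *Let $\mathcal X=\{+1,-1\}^d$, $q_\theta(x)=\exp(\theta\sum_ix_i)$ and $\Theta=[-1,1]$. For every design of type I there are $b,\theta_1>0$ with the following property. Let $\tilde p=(1-\nu)\bar q_0+\nu\delta_{\mathbf 1}$, where $\nu=2^{-\lceil bd\rceil}$ and $\delta_{\mathbf 1}$ is the point mass at $(1,\dots,1)$. Then, for large $d$, every $\varepsilon$-minimizer exceeds $\theta_1$.*

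*Proof.* Since $a'<0$, we can choose $b>0$ with $b\alpha'+a'<0$. For type I, multiplying $q_\theta$ by $2^{-d}$ leaves $L$ unchanged. Up to factors bounded above and below independently of $d$ and $\theta$,

$$\big\langle\tilde p^{\,\alpha}(2^{-d}q_\theta)^a\big\rangle\asymp\cosh^d(a\theta)+2^{-(b\alpha+a)d}e^{a\theta d},$$

and likewise for $(\alpha',a')$. Near $\theta=0$, the first term dominates for $(\alpha,a)$ and the second for $(\alpha',a')$. In that neighbourhood,

$$L(\theta)/d\to w\log\cosh(a\theta)+w'a'\theta+\text{const}.$$

The limit has negative derivative at $0$. Hence, for a small $\theta_1>0$ and all large $d$, we have $L(\theta_1)>L(2\theta_1)+1$. By convexity, $L(\theta)\ge L(\theta_1)$ for all $\theta\le\theta_1$. ∎

In this example $T=d$, $I(0)=d$ and $H^2\le2\nu$. Proposition 8 gives $\hat\theta^2\le K(d^3\nu+d\varepsilon)$ for the risk (3). So an exponentially small contamination moves every convex estimator of the family by a constant, while the error of the proposed estimator, computed with $\varepsilon=d^{-2}$, tends to zero.

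## 6 Conclusion

We determined which estimators based on generalized empirical localization can be computed in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. Apart from the known convex case, they are exactly those with $\gamma=1$, $\alpha+\alpha'=2$, a self-dual $u$ on $\mathbb R$, and a convex $f$. These estimators are efficient, and one of them has a stability property that no convex member of the family has.

The lower bounds are worst-case statements. They do not exclude fast optimization on data drawn from the model, and for Boltzmann machines we proved them only under linear constraints on the parameters.
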